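\documentclass[a4paper,11pt]{article}
\usepackage{geometry,microtype,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\EBL}{\mathsf{E}_{\mathcal{BL}}}
\newcommand{\dBL}{d_{\mathrm{BL}}}

\title{A sharp criterion for quenched large deviations in\\
Monte Carlo integration with Coulomb and Riesz gases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Coulomb gas becomes a quadrature for a target measure $\pi$ on $\R^d$ when it is confined by the potential of $\pi$. In practice, this potential is replaced by that of a discrete background, regularized at a small scale. Rouault, Bardenet and Ma\"ida (2025) proved that the fast large deviation principle of the gas survives this replacement when $d\geq3$, the background is a reweighted Coulomb gas, and the scale is $n^{-\zeta}$ with $\zeta$ below a bound that never exceeds $1/d^2$.
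We give a necessary and sufficient condition, valid for every background with $O(n)$ atoms that converges to $\pi$, and for the logarithmic kernel and all Riesz kernels $|x|^{-s}$, $0<s<d$, in every dimension: the error on the potential must vanish in probability \emph{under the background}. Sufficiency holds in the whole low-temperature regime. For Riesz kernels, necessity costs only a logarithmic factor in the inverse temperature.
As a consequence, $n$ steps of any positive Harris Markov chain or of any importance sampler make a valid background, without mixing or variance assumptions. For the Coulomb kernel in dimension $d\geq3$, the exact range of exponents is then $\zeta<1/(d-2)$. For larger exponents, the quadrature can converge to the wrong measure.
\end{abstract}

\section{Introduction}
\label{s:intro}

A quadrature for a probability measure $\pi$ on $\R^d$ is a finitely supported measure $\mu$ whose integrals stand in for those of $\pi$. We measure its quality by the worst-case error
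\[
\EBL(\mu)=\dBL(\mu,\pi)=\sup\Big\{\Big|\int f\dd(\mu-\pi)\Big| : \|f\|_\infty\leq1,\ \mathrm{Lip}(f)\leq1\Big\}.
\]
With $n$ independent nodes, the probability that this error exceeds a fixed level decays exponentially in $n$. \citet{RBM24,RBM25} proposed to do better by letting the nodes repel each other, drawing them from the Gibbs measure
\begin{equation}
\label{e:gibbs}
\mathrm{d}\PP^V_{n,\beta_n}(y)=\frac{e^{-\beta_nH_n^V(y)}}{Z^V_{n,\beta_n}}\dd y,
\qquad
H_n^V(y)=\frac1{2n^2}\sum_{i\neq j}g(y_i-y_j)+\frac1n\sum_{i=1}^nV(y_i).
\end{equation}
Here $g$ is an interaction kernel, for instance the Coulomb kernel $|x|^{2-d}$. Take $V=\Phi-U^\pi$, where $U^\pi=g*\pi$ is the \emph{potential} of $\pi$ and $\Phi$ is a confining term that vanishes on its support. If $\beta_n/n\to\infty$, which we write $\beta_n\gg n$, the empirical measure of the nodes converges to $\pi$ and satisfies a large deviation principle (LDP) at speed $\beta_n$ rather than $n$.

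The potential is itself an integral against $\pi$, so it has to be estimated. One first draws a discrete approximation $\nu_n$ of $\pi$, the \emph{background}, and replaces $U^\pi$ by $g_{\eps_n}*\nu_n$, where $g_{\eps_n}$ is the kernel regularized at scale $\eps_n$. The law of the nodes given $\nu_n$ is the \emph{quenched} Gibbs measure. For which backgrounds and which scales does it keep the original LDP?

For bounded kernels, weak convergence of $\nu_n$ to $\pi$ is enough \citep[Theorem 2.7]{RBM25}. For singular kernels, the best result we know of is Theorem 2.10 of the same paper. It treats the Coulomb kernel in dimension $d\geq3$ and a target whose density is continuous and vanishes on the boundary of its support. It requires that $\nu_n$ be a reweighted sample of a second Coulomb gas, and that
\begin{equation}
\label{e:old}
\beta_n\gtrsim n^{1+\delta},\qquad \eps_n=n^{-\zeta},\qquad 0<\zeta<\frac{\min(\delta,2/d)}{2d}\leq\frac1{d^2}.
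\end{equation}
Independent and Markov chain backgrounds, which are much cheaper, are not covered. The logarithmic kernel in dimensions $1$ and $2$ is left there as an open question.

Our first result, Theorem~\ref{t:main}, characterizes the backgrounds with $O(n)$ atoms and the scales that preserve the LDP. It covers the Riesz kernels $|x|^{-s}$, $0<s<d$, and the logarithmic kernel, for all $d\geq1$. The condition is
\begin{equation}
\label{e:C}
\tag{C}
\nu_n\big(\{x: g_{\eps_n}*\nu_n(x)>U^\pi(x)+\delta\}\big)\underset{n\to\infty}{\longrightarrow}0\qquad\text{for every }\delta>0 .
\end{equation}
It is sufficient as soon as $\beta_n\gg n$, and for Riesz kernels it is necessary as soon as $\beta_n\gg n\log n$. It is much weaker than the uniform convergence of the potential on which the earlier proof rests: under \eqref{e:C}, the minimum of the energy may even tend to $-\infty$.

Our second result, Theorem~\ref{t:threshold}, makes \eqref{e:C} explicit for the usual random backgrounds. For $n$ points produced by a positive Harris chain, an importance sampler or a reweighted Gibbs measure, \eqref{e:C} is almost surely equivalent to $g(\eps_n)=o(n)$. For the Coulomb kernel, the range \eqref{e:old} is thus replaced by the exact range $0<\zeta<1/(d-2)$. In dimension $3$, the bound on $\zeta$ goes from at most $1/9$ to $1$. For the logarithmic kernel, every $\zeta>0$ is allowed. Finally, Proposition~\ref{p:wrong} shows that beyond the threshold even consistency can be lost.

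After a review of related work, Section~\ref{s:results} states the results and Section~\ref{s:discussion} lists what remains open. Section~\ref{s:ldp} proves the criterion and Section~\ref{s:backgrounds} applies it. Auxiliary lemmas of a classical nature are proved in the appendix.

\subsection*{Related work}

\subsubsection*{Large deviations}
LDPs for \eqref{e:gibbs} with a fixed confinement go back to \citet{BG97}; general versions are due to \citet{CGZ14}, \citet{DLR20}, \citet{B18} and \citet{GZ19}; see also \citet{S24}. Theorem 4.1 of \citet{GZ19} allows a varying environment on a compact space, provided that it acts through a lower semicontinuous kernel bounded from below. This includes repulsive point charges but not attractive ones. \citet{RBM25} handle the attractive case by showing that, for their background, the potential converges uniformly. We borrow their model. We are not aware of an earlier necessary condition for it.

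\subsubsection*{Particles bound by attractive charges}
Without uniform convergence, the background digs deep wells, and one has to count the particles that fall into them. This is a classical analogue of asking how many electrons a molecule can bind. Our Lemma~\ref{l:ionization} adapts the weighted triangle inequality argument of \citet{L84}, which builds on an idea of Benguria. To turn it into a probability estimate, we move particles and compare energies. Arguments of this type are common, and the isotropic averaging of \citet{T24} is a close relative. We also use the weak maximum principle of \citet{U50}.

\subsubsection*{Monte Carlo integration}
Energy bounds translate into integration guarantees through the transport inequalities of \citet{CHM18} and \citet{GP24}, of which Lemma~\ref{l:energy}(b) is a simple variant. For bounded kernels, kernel thinning \citep{DM24} is another two-stage method with guarantees for Markov chain inputs, there under a mixing assumption. Our treatment of chains uses regeneration, as \citet{BC11} do for $U$-statistics.

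\section{Definitions and main results}
\label{s:results}

Fix $d\geq1$ and $0\leq s<d$. Balls $B(x,r)$ are closed, $|B|$ is the Lebesgue measure of a set $B$, and $\lambda_B$ is the uniform probability measure on $B$. The space $\mathcal P(\R^d)$ of probability measures carries the weak topology, which $\dBL$ metrizes. The empirical measure of a configuration $y$ is denoted by $\mu_y$.

\begin{definition}[Kernels and energies]
For $r>0$, let $g(r)=r^{-s}$ if $s>0$ and $g(r)=-\log r$ if $s=0$, with $g(0)=+\infty$. For $x\in\R^d$ and $\eps>0$, let
\[
g(x)=g(|x|),\qquad \langle x\rangle_\eps=\sqrt{|x|^2+\eps^2},\qquad g_\eps(x)=g(\langle x\rangle_\eps).
\]
For a radial kernel $k$, set $U_k^\mu=k*\mu$, $I_k(\mu,\nu)=\int U_k^\mu\dd\nu$, $I_k(\mu)=I_k(\mu,\mu)$ and
\[
I_k^V(\mu)=\frac12\iint\{k(x-y)+V(x)+V(y)\}\dd\mu(x)\dd\mu(y).
\]
The subscript is dropped when $k=g$. The Coulomb case is $s=d-2$.
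\end{definition}

We call a confinement $V$ \emph{admissible} if it is continuous, tends to $+\infty$ at infinity (faster than $\log|x|$ when $s=0$), and $e^{-cV}$ is integrable for some $c>0$. It is classical that $I^V$ then has a unique minimizer $\mu_V$ in $\mathcal P(\R^d)$, the equilibrium measure \citep{CGZ14,S24}.

\begin{assumption}
\label{a:pi}
The target $\pi$ is a probability measure on $B(0,R)$, and $U^\pi$ is finite and continuous on $\R^d$.
\end{assumption}

This holds whenever $\pi$ has a density in $L^p$ with $p>d/(d-s)$, in particular a bounded one. No density is required, though.

\begin{assumption}
\label{a:background}
The $\nu_n$ are finitely supported probability measures on $B(0,R)$ that converge weakly to $\pi$. The scales $\eps_n\in(0,1)$ tend to $0$.
\end{assumption}

The sequence $(\nu_n)$ is deterministic here. For a random background, our statements apply to each realization.

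\begin{definition}[Quenched Gibbs measure and quenched LDP]
Let $\Phi(z)=(|z|^2-R^2)_+$, and
\[
V^\pi=\Phi-U^\pi,\qquad u_n=U^{\nu_n}_{g_{\eps_n}}-U^\pi,\qquad V_n=\Phi-U^{\nu_n}_{g_{\eps_n}}=V^\pi-u_n .
\]
The quenched Gibbs measure is $\PP_n^\Q=\PP^{V_n}_{n,\beta_n}$, and $\mu_n^\Q$ denotes $\mu_y$ for $y\sim\PP_n^\Q$. Let $J=I^{V^\pi}-I^{V^\pi}(\pi)$. We say that \emph{the quenched LDP holds} if, for every Borel set $\mathcal A\subset\mathcal P(\R^d)$,
\[
-\inf_{\mathring{\mathcal A}}J\leq\liminf_{n\to\infty}\frac1{\beta_n}\log\PP_n^\Q(\mu_n^\Q\in\mathcal A)\leq\limsup_{n\to\infty}\frac1{\beta_n}\log\PP_n^\Q(\mu_n^\Q\in\mathcal A)\leq-\inf_{\overline{\mathcal A}}J .
\]
\end{definition}

Both $V^\pi$ and $V_n$ are admissible. The function $J$ is the good rate function of the gas with the exact potential. Where finite, it equals $\frac12I(\mu-\pi)+\int\Phi\dd\mu$, and it vanishes only at $\pi$ (Lemmas~\ref{l:energy} and~\ref{l:onesided}). Condition \eqref{e:C} reads $\nu_n(u_n>\delta)\to0$ for all $\delta>0$. Since $\liminf_n\inf u_n\geq0$ always holds (Lemma~\ref{l:short}), it says that $u_n$ tends to $0$ in $\nu_n$-probability.

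\begin{theorem}
\label{t:main}
Under Assumptions~\ref{a:pi} and~\ref{a:background}, suppose that $\nu_n$ has $O(n)$ atoms, or else that $g(\eps_n)=O(n)$. Let $L_n=\log n$ if $s>0$, and $L_n=\min(n,\log(1/\eps_n))$ if $s=0$.
\begin{enumerate}
\item[(i)] If \eqref{e:C} holds, then the quenched LDP holds for every sequence $\beta_n\gg n$.
\item[(ii)] If \eqref{e:C} fails, then the quenched LDP fails for every sequence $\beta_n\gg nL_n$.
\end{enumerate}
In case (i), there is $c=c(d,s,R)>0$ such that for every $r>0$ and all large $n$,
\begin{equation}
\label{e:tail}
\PP_n^\Q\big(\EBL(\mu_n^\Q)>r\big)\leq\exp\big(-c\,\beta_n\,r^{\max(2,\,d-s)}\big).
\end{equation}
\end{theorem}

The exponent of $r$ is $2$ for the Coulomb kernel and for the one-dimensional log-gas. We derive (i) from the following statement, in which the number of atoms is unrestricted. From now on, we write
\[
\kappa_n=g(\eps_n)/n .
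\]

\begin{proposition}
\label{p:sufficient}
Under Assumptions~\ref{a:pi} and~\ref{a:background}, if $(1+\kappa_n)\,\nu_n(u_n>\delta)\to0$ for every $\delta>0$, then the quenched LDP holds for every $\beta_n\gg n$.
\end{proposition}

In particular, \emph{every} background that converges to $\pi$ works if $\eps_n$ decreases slowly enough. Indeed, $g_\eps\leq g$ and $g_\eps$ is $\max(s,1)\eps^{-s-1}$-Lipschitz. Hence $\sup u_n\leq o(1)$ whenever the Wasserstein distance $W_1(\nu_n,\pi)$ is $o(\eps_n^{s+1})$.

To see how much more \eqref{e:C} allows, start from an $n$-atom background that satisfies it with $g(\eps_n)=\sqrt n$, and replace it by $(1-n^{-1/8})\nu_n+n^{-1/8}\delta_0$. The new atom raises the potential by more than $\delta$ only on a shrinking ball, so \eqref{e:C} still holds. Yet $u_n(0)\geq n^{3/8}-O(1)$. Placing $cn^{7/8}$ particles uniformly in $B(0,\eps_n)$, with $c$ small, and the others uniformly in $B(0,R)$ even shows that $\min H_n^{V_n}\to-\infty$.

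We now turn to random backgrounds. Let $\xi\in\mathcal P(\R^d)$, and let $W:\R^d\to[0,\infty)$ be a Borel function, vanishing outside $B(0,R)$, such that $\mathrm d\pi=W\dd\xi$. Given points $x_1,\dots,x_{M_n}$, set
\begin{equation}
\label{e:weighted}
\nu_n=\frac{\sum_{j=1}^{M_n}W(x_j)\,\delta_{x_j}}{\sum_{j=1}^{M_n}W(x_j)} .
\end{equation}

\begin{theorem}
\label{t:threshold}
Under Assumption~\ref{a:pi}, define $\nu_n$ by \eqref{e:weighted} in one of the following two ways.
\begin{enumerate}
\item[(a)] $M_n\to\infty$, and $(x_j)_{j\geq1}$ is a positive Harris recurrent Markov chain with invariant law $\xi$ and any initial law.
\item[(b)] $M_n=n$, and $(x_1,\dots,x_n)\sim\PP^V_{n,\beta'_n}$ with $V$ admissible and $\beta_n'\gg n$. Moreover $\xi=\mu_V$, and $W$ is bounded and continuous $\xi$-almost everywhere.
\end{enumerate}
Then, almost surely, $\nu_n$ is well defined for large $n$, converges to $\pi$, and for every sequence $\eps_n\to0$,
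\[
\eqref{e:C}\iff g(\eps_n)=o(M_n).
\]
Consequently, if $M_n=O(n)$, the condition $g(\eps_n)=o(M_n)$ is almost surely sufficient for the quenched LDP when $\beta_n\gg n$, and necessary when $\beta_n\gg nL_n$.
\end{theorem}

Case (a) contains i.i.d.\ sampling, self-normalized importance sampling with weights of infinite variance, and Harris recurrent Metropolis--Hastings chains, however slowly they mix. Case (b) contains Theorem 2.10 of \citet{RBM25}. For $s>0$, $M_n=n$ and $\eps_n=n^{-\zeta}$, the condition is $\zeta<1/s$.

A failure of the LDP could in principle be harmless for integration, since it might affect only the lower bound. Our last result shows that it can be harmful: past the threshold, the gas may forget the importance weights.

\begin{proposition}
\label{p:wrong}
Let $s>0$. There is $\eta=\eta(s)>0$ with the following property. Under Assumptions~\ref{a:pi} and~\ref{a:background}, suppose that $\nu_n=\frac1n\sum_{j=1}^na_j\delta_{x_j}$, where the weights and atoms depend on $n$, $|a_j-1|\leq\eta$, $\min_{j\neq l}|x_j-x_l|\geq cn^{-1/d}$ for some $c>0$, and $\frac1n\sum_j\delta_{x_j}\to\xi$. Let $\beta_n\gg n\log n$. Then $\mu_n^\Q$ converges in probability to $\pi$ if $n\eps_n^s\to\infty$, and to $\xi$ if $n\eps_n^s\to0$.
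\end{proposition}

An example with $\xi\neq\pi$ is a regular grid in $B(0,R)$, reweighted by a continuous nonconstant function close to $1$.

\section{Discussion and perspectives}
\label{s:discussion}

The singularity of the kernel does not call for a repulsive background. An ordinary Monte Carlo run will do, provided that the potential well of a typical atom, of depth $g(\eps_n)/M_n$, is shallow. Several questions remain.

\subsubsection*{Extensions}
When $g(\eps_n)/M_n$ has a positive limit, we do not know whether an LDP holds with another rate function. We do not prove necessity when $n\ll\beta_n=O(nL_n)$, a regime in which entropy may keep the particles out of narrow wells. When the number of atoms and $g(\eps_n)$ are both much larger than $n$, we only have the sufficient condition of Proposition~\ref{p:sufficient}.

\subsubsection*{Finite sample sizes and sampling}
Like the theorem it extends, the bound \eqref{e:tail} is conditional on the background and asymptotic at fixed $r$. How large $n$ must be depends on the quality of $\nu_n$, and we do not quantify this. Our results remove the need to sample a Coulomb gas for the background, but the quenched gas still has to be sampled, and we do not study the cost of doing so.

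\section{Proofs: quenched large deviations}
\label{s:ldp}

Assumptions~\ref{a:pi} and~\ref{a:background} are in force. We set $D=B(0,R+1)$ and write $g=g_+-g_-$ for the decomposition into positive and negative parts. Note that $g_-$ is $1$-Lipschitz, and is zero if $s>0$. Constants $C$ may change from line to line but never depend on $n$.

\subsection{Preliminary lemmas}

The first three lemmas are variations on known facts and are proved in Appendix~\ref{s:appendix}.

\begin{lemma}
\label{l:energy}
(a) Let $V$ be admissible, $I^V(\mu)<\infty$, and let $\mu'\in\mathcal P(\R^d)$ have compact support and a finite continuous potential. Then $I(\mu-\mu')\geq0$, with equality only if $\mu=\mu'$, and
\[
I^V(\mu)-I^V(\mu')=\int(U^{\mu'}+V)\dd(\mu-\mu')+\tfrac12I(\mu-\mu').
\]
(b) There is $c=c(d,s,R)>0$ such that $J(\mu)\geq c\,\EBL(\mu)^{\max(2,d-s)}$ for all $\mu\in\mathcal P(\R^d)$.
\end{lemma}

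\begin{lemma}
\label{l:onesided}
Let $V$ be admissible and $\psi=1+V-\inf V$. Let $N_n\to\infty$ and $b_n/N_n\to\infty$. Let $\widetilde V_n:\R^d\to(-\infty,+\infty]$ be Borel functions such that $\widetilde V_n\geq V-\eta_n\psi$ for some $\eta_n\to0$, and $\widetilde V_n\to V$ in Lebesgue measure on every bounded set. Then $b_n^{-1}\log Z^{\widetilde V_n}_{N_n,b_n}\to-\min I^V$, and under $\PP^{\widetilde V_n}_{N_n,b_n}$ the empirical measure satisfies an LDP at speed $b_n$ with good rate function $I^V-\min I^V$.
\end{lemma}

\begin{lemma}
\label{l:kernels}
(a) \citep{U50} If $k\geq0$ is a finite, radial, nonincreasing kernel and $\nu$ is a finitely supported positive measure, then $\sup_{\R^d}U_k^\nu\leq C_d\max_{\operatorname{supp}\nu}U_k^\nu$, where $C_d$ depends only on $d$.

(b) The nonincreasing function $h=1+g_+$ satisfies $h(r/a)\leq C_ah(r)$ for $a\geq1$, and $h*\lambda_{B(0,r)}(z)\leq Ch(\langle z\rangle_r)$, for all $r>0$ and $z\in\R^d$.
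\end{lemma}

The next lemma shows that the error $u_n$ comes from short distances. For $t\geq1$, let
\[
k_{n,t}=(g_{\eps_n}-t)_+,\qquad v_{n,t}=k_{n,t}*\nu_n,\qquad\omega(t)=\sup_{\R^d}\,(g-t)_+*\pi .
\]
The kernel $k_{n,t}$ is continuous, radial and nonincreasing. It vanishes outside $B(0,1)$, and
\begin{equation}
\label{e:k}
0\leq k_{n,t}\leq\min\big((g-t)_+,\,n\kappa_n\big).
\end{equation}

\begin{lemma}
\label{l:short}
(a) We have $\omega(t)\to0$ as $t\to\infty$, and $\limsup_n\|u_n-v_{n,t}\|_\infty\leq\omega(t)$. In particular, $\liminf_n\inf u_n\geq0$, $u_n\to0$ uniformly outside $D$, and \eqref{e:C} holds if
\begin{equation}
\label{e:Cprime}
\lim_{t\to\infty}\limsup_{n\to\infty}\int\min(1,v_{n,t})\dd\nu_n=0 .
\end{equation}
(b) Suppose that $\nu_n$ has at most $M_n$ atoms, with $M_n\to\infty$. Then for every $\delta>0$ and all large $n$,
\[
\nu_n\Big(u_n>\frac{g(\eps_n)}{2M_n}-\delta\Big)\geq\frac12 .
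\]
In particular, \eqref{e:C} implies $g(\eps_n)=o(M_n)$.
\end{lemma}

\begin{proof}
(a) The kernel $g\wedge t$ is Lipschitz. The functions $(g-t)_+*\pi=U^\pi-U^\pi_{g\wedge t}$ are therefore continuous. They vanish outside $D$ and decrease to $0$ as $t\to\infty$, so $\omega(t)\to0$ by Dini's theorem. Next,
\[
u_n-v_{n,t}=(g_{\eps_n}\wedge t-g\wedge t)*\nu_n+(g\wedge t)*(\nu_n-\pi)-(g-t)_+*\pi ,
\]
and the first two terms are together bounded by $\mathrm{Lip}(g\wedge t)(\eps_n+W_1(\nu_n,\pi))\to0$. The other claims follow, since $v_{n,t}\geq0$, $v_{n,t}=0$ outside $D$, and $\{u_n>\delta\}\subset\{v_{n,t}>\delta/2\}$ when $\omega(t)<\delta/2$ and $n$ is large.

(b) The atoms of weight at least $1/(2M_n)$ carry at least half of the mass. At each of them $v_{n,t}\geq(g(\eps_n)-t)/(2M_n)$. Choose $t$ with $\omega(t)<\delta$ and apply (a).
\end{proof}

Both halves of Theorem~\ref{t:main} use the following principle: an event is unlikely if relocating some particles at random lowers the energy on average. For $T\subset\{1,\dots,n\}$, we write $(z,y_{T^c})$ for the configuration $y$ in which $y_i$ is replaced by $z_i$ for $i\in T$.

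\begin{lemma}
\label{l:relocation}
Let $V$ be admissible with $Z^V_{n,\beta}<\infty$. Let $T$ have $q$ elements, let $B$ be a bounded Borel set, and let $\rho$ be a compactly supported probability measure with density at most $\Lambda$. Suppose that every $y$ in a Borel set $E$ satisfies $y_i\in B$ for all $i\in T$, and
\[
\int H_n^V(z,y_{T^c})\dd\rho^{\otimes q}(z)\leq H_n^V(y)-a .
\]
Then $\PP^V_{n,\beta}(E)\leq(\Lambda|B|)^qe^{-\beta a}$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $e^{-\beta H_n^V(y)}\leq e^{-\beta a}\Lambda^q\int e^{-\beta H_n^V(z,y_{T^c})}\dd z$ for $y\in E$. The integral of the right-hand side over $y_T\in B^q$ and all $y_{T^c}$ is $e^{-\beta a}(\Lambda|B|)^qZ^V_{n,\beta}$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:sufficient} and Theorem~\ref{t:main}(i)}

We first show that, up to a uniformly small term, $u_n$ is created by a vanishing amount of charge. We then show that this charge traps only $o(n)$ particles, however deep its wells. Finally we condition on the trapped particles, so that their energy never has to be estimated.

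\paragraph{Step 1: reduction to a small charge.}
By Lemma~\ref{l:short}(a) and a diagonal argument, there is $t_n\to\infty$ such that $\|u_n-v_{n,t_n}\|_\infty\to0$. Write $k_n=k_{n,t_n}$. Likewise, the hypothesis of Proposition~\ref{p:sufficient} gives $\delta_n\to0$ such that the restriction $\sigma_n$ of $\nu_n$ to $\{u_n>\delta_n\}$ has a mass $m_n$ with
\begin{equation}
\label{e:mass}
(1+\kappa_n)\,m_n\to0 .
\end{equation}
At the atoms of $\nu_n-\sigma_n$, we have $k_n*(\nu_n-\sigma_n)\leq v_{n,t_n}\leq\delta_n+o(1)$. By Lemma~\ref{l:kernels}(a), $k_n*(\nu_n-\sigma_n)\to0$ uniformly on $\R^d$. Hence
\[
\|u_n-w_n\|_\infty\to0,\qquad\text{where } w_n=k_n*\sigma_n\geq0 .
\]
Let $H_n'$ and $\PP_n'$ be the energy and the Gibbs measure with confinement $V^\pi-w_n$. The logarithm of the density of $\PP_n'$ with respect to $\PP_n^\Q$ is at most $2\beta_n\|u_n-w_n\|_\infty=o(\beta_n)$ in absolute value. It is thus enough to prove the LDP under $\PP_n'$.

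\paragraph{Step 2: a small charge binds few particles.}
The following deterministic estimate is modelled on \citet{L84}.

\begin{lemma}
\label{l:ionization}
Let $\delta\in(0,1)$, $A\geq1$ and $S\subset\{1,\dots,n\}$. Suppose that for every $i\in S$,
\begin{equation}
\label{e:bound}
w_n(y_i)>\delta\qquad\text{and}\qquad\frac1n\sum_{j\in S\setminus\{i\}}g_+(y_i-y_j)\leq w_n(y_i)+A .
\end{equation}
Then $\#S\leq n\,m_n(\kappa_n+2^{s+3}A)/\delta$.
\end{lemma}

\begin{proof}
For $i\in S$, let $p_i(x)=k_n(y_i-x)/w_n(y_i)$, so that $\int p_i\dd\sigma_n=1$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{e:CS}
(\#S)^2\leq m_n\sum_{i,j\in S}\int p_ip_j\dd\sigma_n .
\end{equation}
By \eqref{e:k}, $p_i\leq n\kappa_n/\delta$, so the diagonal terms add up to at most $\#S\cdot n\kappa_n/\delta$.

Let $i\neq j$. Every $x$ is at distance at least $|y_i-y_j|/2$ from $y_i$ or from $y_j$. Since $k_n\leq g_+$ and $g_+(r/2)\leq2^sh(r)$, with $h=1+g_+$, we get
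\[
k_n(y_i-x)\,k_n(y_j-x)\leq2^sh(y_i-y_j)\,\big(k_n(y_i-x)+k_n(y_j-x)\big).
\]
Integrating against $\sigma_n$ gives
\[
\int p_ip_j\dd\sigma_n\leq2^sh(y_i-y_j)\Big(\frac1{w_n(y_i)}+\frac1{w_n(y_j)}\Big).
\]
By \eqref{e:bound}, the off-diagonal terms therefore add up to at most
\[
2^{s+1}\sum_{i\in S}\frac{n\,(1+w_n(y_i)+A)}{w_n(y_i)}\leq\#S\cdot\frac{2^{s+3}nA}{\delta}.
\]
Inserting both bounds in \eqref{e:CS} proves the lemma.
\end{proof}

Let $\mathcal N_{n,\delta}(y)=\#\{i:w_n(y_i)>\delta\}$ be the number of trapped particles. We claim that for all $\delta,\theta\in(0,1)$,
\begin{equation}
\label{e:trapped}
\lim_{n\to\infty}\frac1{\beta_n}\log\PP_n'(\mathcal N_{n,\delta}\geq\theta n)=-\infty .
\end{equation}
Fix $A\geq1$. By \eqref{e:mass}, the bound of Lemma~\ref{l:ionization} is less than $\theta n/2$ for large $n$. Let $q=\lceil\theta n/2\rceil$, and let $y$ be a configuration of distinct points with $\mathcal N_{n,\delta}(y)\geq\theta n$. Start from $S=\{i:w_n(y_i)>\delta\}$. As long as $\#S>\theta n/2$, some $i\in S$ violates the second inequality in \eqref{e:bound}; remove it from $S$. This can be done $q$ times. Let $T$ be the set of removed indices, and add up the $q$ violated inequalities. No pair of indices appears twice, so
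\begin{equation}
\label{e:peel}
\frac1{n^2}\sum_{\substack{i<j\\ \{i,j\}\cap T\neq\emptyset}}g_+(y_i-y_j)-\frac1n\sum_{i\in T}w_n(y_i)\geq\frac{Aq}n .
\end{equation}
Moreover $y_i\in D$ for $i\in T$, because $w_n$ vanishes outside $D$. For each $T$ with $q$ elements, let $E_T$ be the set of configurations of distinct points that have these two properties.

Take $y\in E_T$ and replace the $y_i$, $i\in T$, by independent points $z_i$ of law $\lambda_D$. At most $qn$ pairs are affected. For each of them, the new $g_+$ term has expectation at most $\sup g_+*\lambda_D<\infty$, and the $g_-$ term changes by at most $2\operatorname{diam}D$. Each term $V^\pi(y_i)$ changes by at most $2\sup_D|V^\pi|$, and $-w_n(z_i)\leq0$. With \eqref{e:peel}, this gives
\[
\int H_n'(z,y_{T^c})\dd\lambda_D^{\otimes q}(z)\leq H_n'(y)-(A-C)\frac qn,
\]
where $C$ does not depend on $A$. For $A>C$, Lemma~\ref{l:relocation} and a union bound over $T$ yield
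\[
\PP_n'(\mathcal N_{n,\delta}\geq\theta n)\leq2^n\exp\big(-\beta_n(A-C)\theta/2\big).
\]
Since $\beta_n\gg n$ and $A$ is arbitrary, \eqref{e:trapped} follows.

\paragraph{Step 3: conditioning on the trapped particles.}
By \eqref{e:trapped} and a diagonal argument, there are positive sequences $\delta_n'\to0$ and $\theta_n\to0$ such that $\Omega_n=\{\mathcal N_{n,\delta_n'}<\theta_nn\}$ satisfies
\begin{equation}
\label{e:superexp}
\beta_n^{-1}\log\PP_n'(\Omega_n^c)\to-\infty .
\end{equation}
Increasing $\delta_n'$ only enlarges $\Omega_n$, so we may assume $\delta_n'\geq\sqrt{m_n}$. Let $B_n=\{w_n>\delta_n'\}\subset D$. As $\int w_n\leq m_n\int_{B(0,1)}g_+$, Markov's inequality gives $|B_n|\leq C\sqrt{m_n}\to0$.

On $\Omega_n$, condition on $T=\{i:y_i\in B_n\}$ and on $y_T$. The other $N=n-\#T$ particles then have law $\PP^{\widetilde V_n}_{N,b_n}$, where $b_n=\beta_n(N/n)^2$, $\widetilde V_n=+\infty$ on $B_n$, and
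\[
\widetilde V_n=\frac nN\big(V^\pi-w_n+f_n\big)\ \text{ outside }B_n,\qquad f_n=\frac1n\sum_{j\in T}g(\cdot-y_j).
\]
Consider any sequence of such conditionings, one for each $n$, and let $\psi=1+V^\pi-\inf V^\pi$. We have $N/n\to1$, $|V^\pi|\leq C\psi$, and $0\leq w_n\leq\delta_n'$ outside $B_n$. Since $y_j\in D$ for $j\in T$, we also have $f_n\geq-C\theta_n\psi$, and $\int_K|f_n|\leq C_K\theta_n$ for every bounded $K$. The hypotheses of Lemma~\ref{l:onesided} are thus met with $V=V^\pi$, and $\min I^{V^\pi}=I^{V^\pi}(\pi)$ by Lemma~\ref{l:energy}. So the empirical measure of the $N$ free particles satisfies an LDP at speed $b_n\sim\beta_n$ with rate function $J$. It is within $\dBL$-distance $2\theta_n$ of $\mu_y$. By exponential equivalence \citep[Theorem 4.2.13]{DZ10}, the conditional laws of $\mu_y$ satisfy the same LDP.

Now fix a Borel set $\mathcal A$. The probability $\PP_n'(\mu_y\in\mathcal A\mid\Omega_n)$ is an average of conditional probabilities. For each $n$, one conditioning gives at least this average and another gives at most this average. Applying the previous paragraph to these two sequences proves both LDP bounds under $\PP_n'(\cdot\mid\Omega_n)$. By \eqref{e:superexp}, they hold under $\PP_n'$. This proves Proposition~\ref{p:sufficient}.

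\paragraph{Conclusion.}
Under the hypotheses of Theorem~\ref{t:main}(i), $\kappa_n$ is bounded: either this is assumed, or $\nu_n$ has $O(n)$ atoms and $\kappa_n\to0$ by Lemma~\ref{l:short}(b). So Proposition~\ref{p:sufficient} applies. The bound \eqref{e:tail} follows from the LDP upper bound for the closed set $\{\EBL\geq r\}$ and from Lemma~\ref{l:energy}(b), after halving the constant. \qed

\subsection{Proof of Theorem~\ref{t:main}(ii)}

If \eqref{e:C} fails, we build a measure with bounded potential that lives where $u_n$ is bounded away from $0$. Moving a small fraction of the particles there gains more energy than the rate function $J$ permits.

\paragraph{Step 1: choice of a scale.}
We claim that there are $\delta>0$ and scales $\ell_n\geq\eps_n$, with $\ell_n\to0$ and $\log(1/\ell_n)=O(L_n)$, such that along a subsequence
\begin{equation}
\label{e:An}
\nu_n(A_n)\geq\delta,\qquad\text{where }A_n=\big\{x\in\operatorname{supp}\nu_n:U^{\nu_n}_{g_{\ell_n}}(x)>U^\pi(x)+\delta\big\}.
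\end{equation}
Since \eqref{e:C} fails, \eqref{e:An} holds along a subsequence with $\ell_n=\eps_n$. If $g(\eps_n)=O(n)$, this choice has $\log(1/\ell_n)=O(L_n)$ and we are done. Otherwise $\nu_n$ has at most $Kn$ atoms for some $K$. Define $\ell_n$ by $g(\ell_n)=\min(g(\eps_n),n)$, so that again $\log(1/\ell_n)=O(L_n)$. For large $n$ with $\ell_n\neq\eps_n$, Lemma~\ref{l:short}(b), applied with $\ell_n$ in place of $\eps_n$, shows that $U^{\nu_n}_{g_{\ell_n}}-U^\pi>1/(4K)$ on a set of $\nu_n$-mass at least $1/2$. Decreasing $\delta$ proves the claim. From now on, $n$ is large and belongs to the subsequence, and constants may depend on $\delta$.

\paragraph{Step 2: a measure carried by the wells.}

\begin{lemma}
\label{l:test}
There are probability measures $\rho_n$ on $D$, with density at most $C\ell_n^{-d}$, such that $u_n\geq\delta/2$ on $\operatorname{supp}\rho_n$ and $g_+*\rho_n\leq C$ on $\R^d$.
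\end{lemma}

\begin{proof}
The kernel $g_1$ is Lipschitz and $g_1\leq g$, so $U^{\nu_n}_{g_1}<U^\pi+\delta$ everywhere for large $n$. By continuity in the scale, each $x\in A_n$ has a radius $r_x\in(\ell_n,1)$ such that
\begin{equation}
\label{e:radius}
U^{\nu_n}_{g_{r_x}}(x)=U^\pi(x)+\delta .
\end{equation}
Let $c\in(0,1)$ and $z\in B(x,cr_x)$. For every $x'$, we have $\langle z-x'\rangle_{\eps_n}\leq\langle z-x'\rangle_{r_x}\leq(1+c)\langle x-x'\rangle_{r_x}$. Hence $U^{\nu_n}_{g_{\eps_n}}(z)$ is at least $(1+c)^{-s}(U^\pi(x)+\delta)$ if $s>0$, and at least $U^\pi(x)+\delta-\log(1+c)$ if $s=0$. Since $U^\pi$ is bounded and uniformly continuous on $D$, we can fix $c$, independently of $n$ and $x$, so that $u_n\geq\delta/2$ on $B(x,cr_x)$. Define
\[
\rho_n=\frac1{\nu_n(A_n)}\int_{A_n}\lambda_{B(x,cr_x)}\dd\nu_n(x).
\]
Only the bound on its potential remains to be proved. Fix $z\in\R^d$. By Lemma~\ref{l:kernels}(b),
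\[
g_+*\rho_n(z)\leq C\int_{A_n}h(\langle z-x\rangle_{r_x})\dd\nu_n(x).
\]
Let $x_*$ minimize $\langle z-x\rangle_{r_x}$ over the finite set $A_n$, and let $r_*=r_{x_*}$. For $x\in A_n$,
\[
\langle x_*-x\rangle_{r_*}\leq\langle x_*-z\rangle_{r_*}+|z-x|\leq2\langle z-x\rangle_{r_x}.
\]
Using Lemma~\ref{l:kernels}(b) again, and the boundedness of $g_-$ on $[0,2R+1]$, we obtain
\[
g_+*\rho_n(z)\leq C\int h(\langle x_*-x\rangle_{r_*})\dd\nu_n(x)\leq C\big(U^{\nu_n}_{g_{r_*}}(x_*)+C\big).
\]
The right-hand side is bounded, by \eqref{e:radius}.
\end{proof}

\paragraph{Step 3: tilting.}
Suppose, for a contradiction, that the quenched LDP holds for some $\beta_n\gg nL_n$. Let $B'$ be an open unit ball at distance at least $1$ from $D$, and let $\mu^0=\lambda_{B'}$. The function $U^{\mu^0}+V^\pi$ is continuous and bounded from below. Truncating it from above at a large level gives a bounded continuous function $\varphi\leq U^{\mu^0}+V^\pi$, with equality on $D\cup B'$. By Lemma~\ref{l:energy}(a),
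\[
J(\mu)-J(\mu^0)\geq\int\varphi\dd(\mu-\mu^0)\qquad\text{for all }\mu\in\mathcal P(\R^d).
\]
Let $\widetilde H_n$ and $\widetilde\PP_n$ be the energy and the Gibbs measure with confinement $V_n-\varphi$. The density of $\widetilde\PP_n$ with respect to $\PP_n^\Q$ is proportional to $\exp(\beta_n\int\varphi\dd\mu_y)$. By Varadhan's lemma \citep[Theorem III.17]{dH00}, $\mu_y$ satisfies under $\widetilde\PP_n$ an LDP whose rate function is $\mu\mapsto J(\mu)-\int\varphi\dd\mu$ minus its infimum. That infimum is attained at $\mu^0$. Hence
\begin{equation}
\label{e:notsmall}
\beta_n^{-1}\log\widetilde\PP_n(\mu_y\in\mathcal O)\to0\qquad\text{for every open set }\mathcal O\ni\mu^0 .
\end{equation}

\paragraph{Step 4: moving particles into the wells.}
Fix $t\geq1$ such that $(g-t)_+*\mu^0\leq\delta/8$ on $\R^d$. For $\theta\in(0,1/2)$, consider the open set
\[
\mathcal O=\{\mu:\dBL(\mu,\mu^0)<\theta,\ \mu(B')>1-\theta\},
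\]
and let $q=\lfloor\theta n\rfloor$ and $p=q/n$. The constants below do not depend on $\theta$. Let $y$ be a configuration of distinct points with $\mu_y\in\mathcal O$. Let $T$ be any set of $q$ indices with $y_i\in B'$ for $i\in T$; there is at least one. Set $\tau=\frac1q\sum_{i\in T}\delta_{y_i}$. We estimate
\[
\Delta=\int\widetilde H_n(z,y_{T^c})\dd\rho_n^{\otimes q}(z)-\widetilde H_n(y).
\]
The pairs inside $T$ contribute at most $Cp^2$, because $I_{g_+}(\rho_n)\leq C$ and $g(y_i-y_j)\geq-\log2$ for $i,j\in T$. On $D\cup B'$ we have $V_n-\varphi=-u_n-U^{\mu^0}$. Therefore
\[
\Delta\leq Cp^2-p\int u_n\dd(\rho_n-\tau)-p\int(U^{\rho_n}-U^\tau)\dd\mu^0+p\int(U^{\rho_n}-U^\tau)\dd(\mu_y-p\tau).
\]
By Lemmas~\ref{l:test} and~\ref{l:short}(a), $\int u_n\dd(\rho_n-\tau)\geq\delta/2-o(1)$, uniformly in $y$ and $T$. Let $f=U^{\rho_n}-U^\tau_{g\wedge t}$. Then $U^{\rho_n}-U^\tau\leq f$, and $\int(U^{\rho_n}-U^\tau)\dd\mu^0\geq\int f\dd\mu^0-\delta/8$ by the choice of $t$. As $\mu_y-p\tau$ is a positive measure,
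\[
\frac\Delta p\leq Cp-\frac{3\delta}8+o(1)+\int f\dd(\mu_y-\mu^0)-p\int f\dd\tau .
\]
Write $f=f_1+f_2$ with $f_1=(g\wedge t)*(\rho_n-\tau)$ and $f_2=(g-t)_+*\rho_n$. The kernel $g\wedge t$ is Lipschitz, and $\rho_n$ and $\tau$ are probability measures on a fixed bounded set. So $f_1$ is bounded by $C$ and $C$-Lipschitz. By Lemma~\ref{l:test}, $0\leq f_2\leq C$, and $f_2$ vanishes on $B'$. The definition of $\mathcal O$ now gives
\[
\Delta/p\leq C\theta-3\delta/8+o(1).
\]
Fix $\theta$ so small that $\Delta\leq-p\delta/4$ for large $n$. Lemma~\ref{l:relocation} and a union bound over $T$ yield
\[
\widetilde\PP_n(\mu_y\in\mathcal O)\leq2^n(C\ell_n^{-d})^qe^{-\beta_np\delta/4}=\exp\big(-\beta_n\theta\delta/4+o(\beta_n)\big),
\]
because $n\log(1/\ell_n)=O(nL_n)=o(\beta_n)$. This contradicts \eqref{e:notsmall}. \qed

\section{Proofs: the threshold for Monte Carlo backgrounds}
\label{s:backgrounds}

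In Theorem~\ref{t:threshold}, once $\nu_n\to\pi$ is known, Lemma~\ref{l:short}(b) shows that \eqref{e:C} implies $g(\eps_n)=o(M_n)$. The last sentence of the theorem follows from the equivalence and Theorem~\ref{t:main}. It remains to prove that, almost surely, $\nu_n\to\pi$ and \eqref{e:Cprime} holds whenever $g(\eps_n)=o(M_n)$. By monotonicity we may restrict $t$ to integers. We abbreviate $I_{(g-t)_+}$ as $I_t$. None of the null sets below depends on $(\eps_n)$.

\subsection{Proof of Theorem~\ref{t:threshold}(a) (Markov chains)}

We use two classical results.

\emph{Regeneration} (\citealp[Section VII.3]{A03}; \citealp{Si90}). On an extension of the probability space, a positive Harris chain with invariant law $\xi$ admits almost surely finite times $\tau_0<\tau_1<\cdots$ with the following properties. The cycles $(x_j)_{\tau_k\leq j<\tau_{k+1}}$, $k\geq0$, form a stationary one-dependent sequence. Their mean length $\bar\tau$ is finite, and $\E\sum_{\tau_0\leq j<\tau_1}f(x_j)=\bar\tau\int f\dd\xi$ for all Borel $f\geq0$.

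\emph{Strong law for $U$-statistics} \citep{H61}. If $(\Theta_k)$ are i.i.d.\ and $F$ is symmetric with $\E|F(\Theta_0,\Theta_1)|<\infty$, then $K^{-2}\sum_{k\neq l\leq K}F(\Theta_k,\Theta_l)\to\E F(\Theta_0,\Theta_1)$ almost surely.

Define the random finite measures
\[
\Xi_k=\sum_{\tau_k\leq j<\tau_{k+1}}W(x_j)\delta_{x_j}\quad(k\geq0),\qquad\Xi_*=\sum_{j<\tau_1}W(x_j)\delta_{x_j},
\]
and write $\|\Xi\|$ for the total mass. Then $\E\,\Xi_k=\bar\tau\pi$. Let $S_n=\sum_{j\leq M_n}W(x_j)$ and $K_n=\max\{k:\tau_k\leq M_n\}$. A stationary one-dependent sequence is ergodic. By the ergodic theorem, almost surely $S_n\sim M_n\sim\bar\tau K_n$, and $\int f\dd\nu_n\to\int f\dd\pi$ for all $f$ in a countable convergence-determining class. Thus $\nu_n\to\pi$.

We have $S_n\nu_n\leq\Xi_*+\sum_{k=1}^{K_n}\Xi_k$. To bound $v_{n,t}$ at an atom of $\Xi_k$, we use \eqref{e:k} in two ways. We bound the kernel by $g(\eps_n)$ for $\Xi_*$, $\Xi_{k-1}$, $\Xi_k$ and $\Xi_{k+1}$, and by $(g-t)_+$ for the other cycles. With $\gamma_n=g(\eps_n)/S_n\to0$ and $Y_k=\|\Xi_{k-1}\|+\|\Xi_k\|+\|\Xi_{k+1}\|$, this gives
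\begin{multline}
\label{e:three}
\int\min(1,v_{n,t})\dd\nu_n\leq\frac{\|\Xi_*\|}{S_n}+\frac1{S_n}\sum_{k=1}^{K_n}\|\Xi_k\|\min\big(1,\gamma_n(\|\Xi_*\|+Y_k)\big)\\
+\frac1{S_n^2}\sum_{\substack{1\leq k,l\leq K_n\\|k-l|\geq2}}I_t(\Xi_k,\Xi_l).
\end{multline}
The first term tends to $0$. For each integer $m$ and all large $n$, we have $\gamma_n(\|\Xi_*\|+Y_k)\leq(1+Y_k)/m$ for every $k$. By the ergodic theorem, the upper limit of the second term is at most
\[
\bar\tau^{-1}\,\E\big[\|\Xi_1\|\min\big(1,(1+Y_1)/m\big)\big].
\]
This tends to $0$ as $m\to\infty$ by dominated convergence. Only the first moment of $\|\Xi_1\|$ is used, which is why no mixing rate or variance bound is needed.

For the third term, let $\Theta_k^a=\Xi_{3k+a}+\Xi_{3k+a+1}$ for $a\in\{0,1,2\}$ and $k\geq0$. For fixed $a$, these blocks are i.i.d., and $\E I_t(\Theta^a_0,\Theta^a_1)=4\bar\tau^2I_t(\pi)\leq4\bar\tau^2\omega(t)$. If $k,l\geq1$ and $|k-l|\geq2$, then for some $a$ the cycles $k$ and $l$ belong to two different blocks of the family $(\Theta^a_\cdot)$. As the kernel is nonnegative, the double sum in \eqref{e:three} is at most
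\[
\sum_{a=0}^2\ \sum_{0\leq k\neq l\leq K_n}I_t(\Theta^a_k,\Theta^a_l).
\]
By the strong law for $U$-statistics, the upper limit of the third term is at most $12\,\omega(t)$. Letting $t\to\infty$ proves \eqref{e:Cprime}. \qed

\subsection{Proof of Theorem~\ref{t:threshold}(b) (Gibbs measures)}

Let $\xi_n=\frac1n\sum_j\delta_{x_j}$ and $e_V=I^V(\mu_V)$. By Lemma~\ref{l:onesided} with $\widetilde V_n=V$ and the Borel--Cantelli lemma, $\xi_n\to\mu_V$ almost surely. The assumptions on $W$ then give $\int W\dd\xi_n\to1$, $\nu_n\to\pi$, and $\nu_n\leq C\xi_n$ for large $n$. Hence, by \eqref{e:k},
\begin{equation}
\label{e:gibbsbackground}
\int v_{n,t}\dd\nu_n\leq C(\kappa_n+R_{n,t}),\qquad R_{n,t}=\frac1{n^2}\sum_{i\neq j}(g-t)_+(x_i-x_j).
\end{equation}
For $\eta>0$, Markov's inequality and the limit of the partition functions in Lemma~\ref{l:onesided} give
\[
\PP^V_{n,\beta_n'}(H_n^V>e_V+\eta)\leq e^{-\beta_n'(e_V+\eta)/2}\,\frac{Z^V_{n,\beta_n'/2}}{Z^V_{n,\beta_n'}}=e^{-\beta_n'\eta/2+o(\beta_n')}.
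\]
This is summable, so $\limsup_nH_n^V(x)\leq e_V$ almost surely. On the other hand,
\[
H_n^V(x)=\tfrac12R_{n,t}+I^V_{g\wedge t}(\xi_n)-\frac t{2n}.
\]
The functional $I^V_{g\wedge t}$ is lower semicontinuous, because its integrand is continuous and bounded from below. Therefore $\limsup_nR_{n,t}\leq2(e_V-I^V_{g\wedge t}(\mu_V))$, which tends to $0$ as $t\to\infty$ by monotone convergence. Since $\kappa_n\to0$, \eqref{e:gibbsbackground} implies \eqref{e:Cprime}. \qed

\subsection{Proof of Proposition~\ref{p:wrong}}

Choose $\eta>0$ so small that $(1+\eta)2^{-s/2}$ and $1+\eta-2^{-s}$ are both at most $1-2\eta$. The balls $B(x_l,cn^{-1/d}/3)$ are disjoint, so a comparison with an integral gives
\begin{equation}
\label{e:separated}
\frac1n\sum_{l:\,0<|x_l-x_j|\leq r}|x_l-x_j|^{-s}\leq Cr^{d-s}\qquad\text{for all $j$ and all $r>0$.}
\end{equation}
At every atom we thus have $v_{n,t}\leq2\kappa_n+Ct^{-(d-s)/s}$. If $n\eps_n^s\to\infty$, then \eqref{e:Cprime} holds, and Theorem~\ref{t:main}(i) gives the convergence to $\pi$.

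Suppose now that $n\eps_n^s\to0$, that is, $\kappa_n\to\infty$. Then $\eps_n=o(n^{-1/d})$, so the balls $B(x_j,\eps_n)$ are disjoint for large $n$. If $x_j$ is an atom nearest to $z$, then $|z-x_l|\geq|x_l-x_j|/2$ for all $l$, and \eqref{e:separated} gives
\[
U^{\nu_n}_{g_{\eps_n}}(z)\leq C+\kappa_na_j\big(1+|z-x_j|^2/\eps_n^2\big)^{-s/2}.
\]
Given $y$, let $N_0$ be the number of balls $B(x_j,\eps_n)$ that contain no particle. Choose a leader among the particles of each occupied ball. Exactly $N_0$ particles are not leaders. We bound from below the contribution of each particle to $nH_n^{V_n}(y)-\sum_i\Phi(y_i)$, discarding all pair terms not mentioned.
\begin{itemize}
\item The leader of the $j$-th ball contributes at least $-C-\kappa_na_j$.
\item A particle outside all balls contributes at least $-C-\kappa_n(1+\eta)2^{-s/2}$.
\item Any other particle is within $2\eps_n$ of its leader. Counting their interaction, it contributes at least $-C-\kappa_n(1+\eta-2^{-s})$.
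\end{itemize}
The weights $a_j$ of the occupied balls add up to at most $n-(1-\eta)N_0$. By the choice of $\eta$,
\[
H_n^{V_n}(y)\geq\int\Phi\dd\mu_y-C-\kappa_n+\kappa_n\eta N_0/n .
\]
Fix $\theta>0$, and $b\in(0,1)$ with $(1+b^2)^{-s/2}\geq1-\eta\theta/2$. If $y_j\in B(x_j,b\eps_n)$ for all $j$, then $H_n^{V_n}(y)\leq C-\kappa_n(1-\eta\theta/2)$, by \eqref{e:separated} again. Restricting the partition function to these configurations, we find
\[
\PP_n^\Q(N_0\geq\theta n)\leq\exp\big(-\beta_n(\kappa_n\eta\theta/2-C)+Cn\log(1/\eps_n)\big).
\]
This tends to $0$, since $s\log(1/\eps_n)=\log n+\log\kappa_n$ and $\beta_n\gg n\log n$. Finally, $N_0<\theta n$ implies $\dBL(\mu_y,\frac1n\sum_j\delta_{x_j})\leq\eps_n+2\theta$. As $\theta$ is arbitrary, $\mu_n^\Q\to\xi$ in probability. \qed

\appendix

\section{Proof of auxiliary lemmas}
\label{s:appendix}

Let $V$ be admissible and $\psi=1+V-\inf V$. For $0\leq\eta\leq1/2$, set
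\[
F_\eta(x,y)=\tfrac12\big\{g(x-y)+(V-\eta\psi)(x)+(V-\eta\psi)(y)\big\}.
\]
When $s=0$, we have $g_-(x-y)\leq\log(1+|x|)+\log(1+|y|)$. So in all cases
\begin{equation}
\label{e:coercive}
F_\eta(x,y)\geq\tfrac12g_+(x-y)+\tfrac18(\psi(x)+\psi(y))-C .
\end{equation}
In particular, if $I^V(\mu)<\infty$, then $\psi$ is $\mu$-integrable and $|g(x-y)|$ is $\mu^{\otimes2}$-integrable.

\begin{proof}[Proof of Lemma~\ref{l:energy}]
(a) The function $g_+*\mu'$ is bounded, so $|g(x-y)|$ is also integrable against $\mu\otimes\mu'$ and $\mu'\otimes\mu'$. The identity follows by expanding the quadratic form. Next,
\[
r^{-s}=\frac1{\Gamma(s/2)}\int_0^\infty t^{s/2-1}e^{-tr^2}\dd t\quad(s>0),\qquad-\log r=\frac12\int_0^\infty\frac{e^{-tr^2}-e^{-t}}t\dd t .
\]
For fixed $r$, each integrand has constant sign, so Fubini's theorem applies to $I(\mu-\mu')$. The term $e^{-t}$ drops out because $\mu-\mu'$ has mass zero. Writing the Gaussians as Fourier integrals and integrating in $t$, we get
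\begin{equation}
\label{e:fourier}
I(\mu-\mu')=c_{d,s}\int|\widehat\mu(z)-\widehat{\mu'}(z)|^2\,|z|^{s-d}\dd z,\qquad c_{d,s}>0 .
\end{equation}

(b) Since $\EBL\leq2$, we may assume $J(\mu)\leq1$ and $\mu\neq\pi$. By (a), $J(\mu)=\frac12I(\mu-\pi)+\int\Phi\dd\mu>0$. Let $f$ be $1$-Lipschitz and bounded by $1$. Let $\chi$ be a fixed smooth compactly supported function with values in $[0,1]$, equal to $1$ on $D$. As $\Phi\geq1$ outside $D$, we have $|\int f(1-\chi)\dd(\mu-\pi)|\leq J(\mu)$. Let $f_a$ be the convolution of $f\chi$ with a smooth mollifier at scale $a\leq1$. Then $\|f_a-f\chi\|_\infty\leq Ca$. Since $f\chi$ is bounded in $H^1(\R^d)$, we also have $\int|\widehat{f_a}(z)|^2|z|^{d-s}\dd z\leq Ca^{-(d-s-2)_+}$. By \eqref{e:fourier} and the Cauchy--Schwarz inequality,
\[
\EBL(\mu)\leq J(\mu)+Ca+Ca^{-(d-s-2)_+/2}J(\mu)^{1/2}.
\]
Take $a=J(\mu)^{1/\max(2,d-s)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:kernels}]
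(a) Cover $\R^d$ by $C_d$ cones with vertex $z$, in each of which any two directions make an angle of at most $60$ degrees. In a cone that contains atoms, let $x_*$ be one nearest to $z$. Every atom $x$ of this cone satisfies
\[
|x-x_*|^2\leq|x-z|^2+|x_*-z|^2-|x-z|\,|x_*-z|\leq|x-z|^2.
\]
The cone therefore contributes at most $U_k^\nu(x_*)$ to $U_k^\nu(z)$.

(b) The first inequality is immediate. If $|z|\geq2r$, every point of $B(z,r)$ has norm at least $\langle z\rangle_r/3$, and the second inequality follows from the first. If $|z|<2r$, then $h*\lambda_{B(0,r)}(z)\leq3^d\int h\dd\lambda_{B(0,3r)}\leq Ch(r)$, and $r\geq\langle z\rangle_r/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:onesided}]
We follow the standard scheme \citep{BG97,CGZ14}. Write $N=N_n$, $H=H_N^{\widetilde V_n}$, and $\Gamma_n(\mathcal A)=\int_{\{\mu_y\in\mathcal A\}}e^{-b_nH(y)}\dd y$. It suffices to show that $I^V$ has compact level sets and that
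\begin{equation}
\label{e:unnormalized}
\limsup_n\frac{\log\Gamma_n(\mathcal F)}{b_n}\leq-\inf_{\mathcal F}I^V,\qquad\liminf_n\frac{\log\Gamma_n(\mathcal O)}{b_n}\geq-\inf_{\mathcal O}I^V
\end{equation}
for closed $\mathcal F$ and open $\mathcal O$. Taking $\mathcal F=\mathcal O=\mathcal P(\R^d)$ then gives the limit of the partition function, and the LDP follows.

\emph{Upper bound.} For $M\geq4$, the functions $G_M=\min(F_{2/M},M)$ are bounded and continuous, and they increase to $F_0$. Hence $I^V$ is lower semicontinuous, and its level sets are compact by \eqref{e:coercive}. When $\eta_n\leq1/M$,
\[
H(y)\geq\iint G_M\dd\mu_y^{\otimes2}-\frac{M+C}N+\frac1{MN}\sum_{i=1}^N\psi(y_i).
\]
Since $b_n/N\to\infty$, the integral $\int e^{-b_n\psi/(MN)}$ is bounded for large $n$. Therefore
\[
\limsup_nb_n^{-1}\log\Gamma_n(\mathcal F)\leq-\iota_M,\qquad\iota_M=\inf_{\mu\in\mathcal F}\iint G_M\dd\mu^{\otimes2}.
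\]
Let $\iota=\sup_M\iota_M$, which we may assume finite. Pick $\mu_M\in\mathcal F$ with $\iint G_M\dd\mu_M^{\otimes2}\leq\iota+1/M$. The same bound holds with $G_{M'}$ in place of $G_M$ for $M'\leq M$. By \eqref{e:coercive}, $G_{M'}\geq-C$, and $G_{M'}=M'$ outside a compact set. So $(\mu_M)$ is tight. A limit point $\mu\in\mathcal F$ satisfies $\iint G_{M'}\dd\mu^{\otimes2}\leq\iota$ for all $M'$, hence $I^V(\mu)\leq\iota$. This proves the first half of \eqref{e:unnormalized}.

\emph{Lower bound.} First let $\mu\in\mathcal O$ have compact support and a bounded density. There is $\eta_n'\to0$ such that the sets $\{|\widetilde V_n-V|\leq\eta_n'\}$ have $\mu$-measure tending to $1$. Let $\mu^{(n)}$ be $\mu$ conditioned on this set. For large $n$, its density is at most a constant $\Lambda$. Let $y_1,\dots,y_N$ be i.i.d.\ with law $\mu^{(n)}$. Then $\mu_y\to\mu$ in probability, $H(y)$ is bounded from below by a constant, and $\E H(y)\to I^V(\mu)$. By Markov's inequality, for each $\eta>0$ the event $\{\mu_y\in\mathcal O,\ H(y)\leq I^V(\mu)+\eta\}$ has probability at least some $c>0$ for large $n$. Its Lebesgue measure is then at least $c\Lambda^{-N}$, so $\liminf_nb_n^{-1}\log\Gamma_n(\mathcal O)\geq-I^V(\mu)$.

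It remains to approximate any $\mu$ with $I^V(\mu)<\infty$, weakly and in energy, by measures of this kind. Conditioning on large balls reduces the problem to compactly supported $\mu$, by dominated convergence. Then consider $\mu*\lambda_{B(0,r)}$ as $r\to0$. The kernels $g*\lambda_{B(0,r)}*\lambda_{B(0,r)}$ converge to $g$ away from $0$. They are uniformly bounded from below on bounded sets, and they are at most $Ch$ by Lemma~\ref{l:kernels}(b). As $\mu^{\otimes2}$ does not charge the diagonal, dominated convergence gives $I^V(\mu*\lambda_{B(0,r)})\to I^V(\mu)$.
\end{proof}

\end{document}
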